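# Refuting Rewards in Offline Inverse RL: A Nearly Tight Trade-off Between Time and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline *inverse reinforcement learning* (IRL) can *refute* a candidate reward, i.e., establish with high confidence that it does not make the expert optimal. This requires an accurate estimate of the *super-feasible set* that contains every feasible reward. Lazzati, Mutti and Metelli (2024) give two such estimates. One needs no more samples than plain estimation, but has no known efficient membership test. The other has an efficient test, but a larger sample bound.

We ask whether the extra samples are the price of saving time, and at what rate the two can be exchanged. We prove that polynomial-time refutation is as cheap as estimation, up to factors polynomial in the size of the environment, *if and only if* NP ⊆ BPP. Otherwise, it needs almost quadratically more samples.

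We then give an algorithm, WIRLO, that runs in time $(SH)^{O(k)}\cdot\mathrm{poly}$ and, for small accuracy $\epsilon$, needs $\widetilde O\big(H^4S/(k^3\rho_\star\epsilon^2)\big)$ extra trajectories. Here $S$ is the number of states, $H$ the horizon, and $\rho_\star$ the coverage of the expert by the data. Under the randomized Exponential Time Hypothesis, this trade-off is nearly optimal in all five parameters.

## 1 Introduction

*Inverse reinforcement learning* seeks the rewards under which an observed expert is optimal (Ng & Russell, 2000). Since there are many, a line of work estimates the whole *feasible set* (Metelli et al., 2021; 2023).

In the *offline* setting, some actions never appear in the data, so the feasible set cannot be identified. Lazzati et al. (2024) introduce its smallest learnable superset, the *super-feasible set*. They ask of an estimator that it be sample efficient, computationally efficient, and *inclusion monotonic*. For the super-feasible set, the last property means that the estimate excludes no feasible reward. Any reward outside the estimate is then refuted, even if it was chosen after seeing the data.

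Each of their three estimators gives something up. IRLO is fast and has the best sample bound, but is not guaranteed to be monotonic. The union of the feasible sets over a confidence region is monotonic with the same bound, but its membership test is a bilinear program. PIRLO relaxes this program and pays an additional term in the sample complexity. This leads to our question:

> *Is the additional term the cost of computational efficiency? If so, how many trajectories does a given amount of time save?*

Hardness of the bilinear program would not settle this, because a different estimate might be both accurate and easy to test. A lower bound must cover every estimate and every way of representing it.

**Contributions.** Table 1 summarizes our results.

- We characterize the super-feasible set by Bellman inequalities with one non-convex choice per stage (Section 3).
- We present WIRLO, which divides the additional term by $k^3$ in time $(SH)^{O(k)}\cdot\mathrm{poly}$. For $k=1$, it runs in polynomial time and improves the term of PIRLO by a factor $H^2$ (Section 4).
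- We prove a nearly matching lower bound for all algorithms, under worst-case complexity assumptions (Section 5).
- We deduce that the three properties can be had together, at the rate of plain estimation, exactly when NP ⊆ BPP (Section 6).

| Estimator | Monotonic | Membership test | Extra trajectories |
|---|---|---|---|
| IRLO | not guaranteed | polynomial | none |
| Unrelaxed union | yes | bilinear program | none |
| PIRLO | yes | polynomial | $H^6S/(\rho_\star\epsilon^2)$ |
| WIRLO$_k$ | yes | $(SH)^{O(k)}\cdot\mathrm{poly}$ | $H^4S/(k^3\rho_\star\epsilon^2)$ |
| WIRLO$_\infty$ | yes | in NP | none |
| Conditional lower bound | yes | $2^{k^{1-\Omega(1)}}$ | $H^4S/(k^3\rho_\star\epsilon^2)$ |

*Table 1: Trajectories needed beyond the bound of IRLO, for small $\epsilon$ and up to logarithms. The first three rows are from Lazzati et al. (2024).*

Appendix A discusses related works, and Appendices B–E contain the proofs.

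## 2 Preliminaries

**MDPs without Reward.** We consider a finite Markov decision process with $S$ states, $A$ actions, horizon $H$, initial distribution $\mu_0$, and transition model $p=\{p_h\}$. A reward is a real function of the triples $z=(s,a,h)$. For a function $V$ of state and stage, we set $V_{H+1}=0$ and write $pV(z)=\sum_{s'}p_h(s'|s,a)V_{h+1}(s')$.

**Offline Setting.** The learner receives $\tau^E$ independent trajectories of a deterministic expert $\pi^E$ and $\tau^b$ of a behavioral policy $\pi^b$. Their visitation probabilities are $\rho^E(z)$ and $\rho^b(z)$, with supports $\mathcal Z^E$ and $\mathcal Z^b$. Triples in $\mathcal Z^b$ are *covered*. As in Lazzati et al. (2024), we assume $\mathcal Z^E\subseteq\mathcal Z^b$.

Let $\mathcal S^E$ be the set of pairs $(s,h)$ that the expert can reach. Let $Z=|\mathcal Z^b|$, and let $\bar S\le S$ be the largest number of states that $\pi^b$ can reach at one stage. We use three coverage constants:
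$$\rho_E=\min_{\mathcal Z^E}\rho^E,\qquad \rho_b=\min_{\mathcal Z^b}\rho^b,\qquad \rho_\star=\min_{\mathcal Z^E}\rho^b\ \ge\rho_b .$$

**Feasible Sets.** The *feasible set* $\mathcal R_p$ contains the rewards for which $\pi^E$ maximizes the expected return from $\mu_0$ under $p$. The *super-feasible set* $\mathcal R^\cup$ is the union of $\mathcal R_{p'}$ over all $p'$ that agree with $p$ on $\mathcal Z^b$.

**Dissimilarity.** We use the semimetric of Lazzati et al. (2024):
$$d(r,r')=\frac{\|r-r'\|_b}{\max\{\|r\|_\infty,\|r'\|_\infty\}},\qquad \|f\|_b=\sum_{z\in\mathcal Z^b}\rho^b(z)|f(z)|+\sum_{h=1}^H\max_{(s,a,h)\notin\mathcal Z^b}|f(s,a,h)|.$$
Empty maxima and $d(0,0)$ are zero, and $\mathcal H_d$ is the induced Hausdorff distance. For constant confidence, IRLO estimates $\mathcal R^\cup$ within $\epsilon$ from
$$\tau^b=\widetilde O\big(H^3Z\bar S/\epsilon^2+1/\rho_b\big),\qquad \tau^E=\widetilde O(1/\rho_E).\tag{1}$$

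## 3 Reward Refutation

In this section, we define the task and describe the structure of its target.

**Definition 3.1 (Refuter).** An algorithm that outputs a set $\widehat{\mathcal R}$ is an *$(\epsilon,\delta)$-refuter* if, with probability at least $1-\delta$,
$$\mathcal R_p\subseteq\widehat{\mathcal R}\qquad\text{and}\qquad\mathcal H_d(\widehat{\mathcal R},\mathcal R^\cup)\le\epsilon .$$
Its *sample complexity* is the dataset size from which this holds. Its *running time* is the time to process the data and test one rational reward for membership. The test may be randomized, with error probability at most $1/100$.

Every PAC and inclusion monotonic algorithm in the sense of Lazzati et al. (2024) is a refuter.

**Lemma 3.2 (Witnesses).** *A reward $r$ belongs to $\mathcal R^\cup$ if and only if some $V$, called a* witness, *satisfies for all $z=(s,a,h)$:*
$$\begin{aligned}V_h(s)&=r(z)+pV(z)&&\text{if }z\in\mathcal Z^E,\\ V_h(s)&\ge r(z)+pV(z)&&\text{if }z\in\mathcal Z^b,\\ V_h(s)&\ge r(z)+\min\nolimits_{s'}V_{h+1}(s')&&\text{if }z\notin\mathcal Z^b.\end{aligned}\tag{2}$$
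*In that case, there is a witness with $\|V\|_\infty\le H\|r\|_\infty$.*

When $p$ is known, the first line fixes $V$ on $\mathcal S^E$ to be the expert's value function $V^E$. One backward pass then decides membership. With finite data, these values are uncertain, and the choice of the minimizing state at each stage becomes a search problem.

## 4 Windowed IRLO (WIRLO)

WIRLO$_k$ performs this search exactly inside windows of $k$ stages. It links consecutive windows through a guess of $V^E$ taken from a short list.

**Estimates.** The algorithm reads the supports and the expert's actions from the data. If these are inconsistent with $\mathcal Z^E\subseteq\mathcal Z^b$, or an observed expert transition leaves $\mathcal S^E$, it accepts every reward. Let $N(z)$ and $\widehat p$ be the counts and the empirical model of the behavioral dataset, and let $N=\min_{\mathcal Z^E}N(z)$. Write $\lceil x\rceil_2$ for the least $2^i\ge x$ with $i\in\mathbb Z$, and set
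$$L=\big\lceil5\bar S\ln(2SAH\tau^b)+\ln\tfrac3\delta\big\rceil,\quad \beta(z)=\Big\lceil H\sqrt{\tfrac{2L}{N(z)}}\Big\rceil_2,\quad \alpha=\Big\lceil\sqrt{\tfrac{L}{kN}}\Big\rceil_2,\quad\Gamma=8\alpha H.$$

The zero reward is accepted, and any other query is rescaled to $\|r\|_\infty=1$. Define
$$q_V(z)=\begin{cases}r(z)+\widehat pV(z)-\beta(z)&\text{if }z\in\mathcal Z^b,\\ r(z)+\min_{s'}V_{h+1}(s')&\text{otherwise.}\end{cases}$$
The empirical counterpart of (2) is
$$V_h(s)\ge q_V(z)\ \text{ for all }z,\qquad V_h(s)\le q_V(z)+2\beta(z)\ \text{ for }z\in\mathcal Z^E.\tag{3}$$
We extend a function $U$ on $\mathcal S^E$ to $W=\mathrm{Ext}(U)$ by backward recursion. On $\mathcal S^E$ we set $W=U$, and elsewhere $W_h(s)=\max\{-H,\max_aq_W(s,a,h)\}$.

**A List of Value Functions.** Let $\widetilde P$ be the expert's transition matrix on $\mathcal S^E$, estimated from the first $N$ samples of each triple, with zero rows at stage $H$. Let $\widetilde G=(I-\widetilde P)^{-1}$. For a vector $f$ on $\mathcal S^E$, let $\widetilde\Sigma_f(y)$ be the variance of $\widetilde Gf$ under $\widetilde P(y,\cdot)$, taken as zero at stage $H$.

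Let $r^t$ contain the rewards of the expert's actions at stage $t$, rounded to multiples of $1/N$, and be zero at the other stages. Define
$$K=\widetilde G\,\mathrm{diag}\Big(\sum_t\widetilde\Sigma_{r^t}\Big)\widetilde G^\top,\qquad \mathcal L(r)=\Big\{\widetilde G\sum_tr^t+8\alpha Kw\ :\ w\in\mathbb Z^{\mathcal S^E},\ \|w\|_1<k\Big\}.$$

**Algorithm.** The *cuts* are the stages $k+1,2k+1,\dots$ that do not exceed $H$. They split the horizon into *windows* $\{t,\dots,t'-1\}$ of at most $k$ stages.

> **Algorithm 1: Membership test of WIRLO$_k$.**
>
> For each $U\in\mathcal L(r)$ and each window $\{t,\dots,t'-1\}$, look for $V_t,\dots,V_{t'}\in[-H,H]^S$ such that:
>
> 1. (3) holds for all triples whose stage lies in the window;
> 2. $\|V_h-\mathrm{Ext}(U)_h\|_\infty\le\Gamma$ for each cut $h\in\{t,t'\}$.
>
> Accept $r$ if, for some $U$, every window has a solution.

WIRLO$_\infty$ has a single window, no cuts, and no list.

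**Implementation.** Once the minimizing state at each stage is guessed, a window is a linear program of polynomial bit size. The list has at most $(2SH+1)^{k-1}$ elements, and each window requires at most $S^k$ programs. For $k=\infty$, the guessed states are a certificate of acceptance, so membership is in NP.

**Sample Complexity Analysis.**

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For $1\le k\le\bar S$, WIRLO$_k$ runs in time $(SH)^{O(k)}$ times a polynomial in the input size. It is an $(\epsilon,\delta)$-refuter whenever $\tau^E\ge\ln(6SH/\delta)/\rho_E$ and*
$$\tau^b\ge CL\left(\frac{H^3Z}{\epsilon^2}+\frac{H^4}{k^3\rho_\star\epsilon^2}+\frac{kH^2}{\rho_\star}\right)+\frac{8\ln(6Z/\delta)}{\rho_b}.$$
*WIRLO$_\infty$ is an $(\epsilon,\delta)$-refuter under the same conditions without the two terms containing $\rho_\star$. In both cases, the guarantee includes $\mathcal R^\cup\subseteq\widehat{\mathcal R}$.*

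Since $L=\widetilde O(\bar S+\ln(1/\delta))$, the terms without $\rho_\star$ reproduce (1). The term $kH^2/\rho_\star$ is dominated when $\epsilon=O(H/k^2)$.

The factor $k^3$ has two sources. Errors in $V^E$ are paid only at the $H/k$ cuts, which saves $k^2$. Moreover, the best element of the list has an error bound $\sqrt k$ times smaller than that of the plug-in estimate, simultaneously for all rewards (Lemma C.2). This saves another factor $k$.

## 5 A Computational Lower Bound

We now show that a refuter that beats this bound solves a hard problem of size $k$.

An instance of Gap-3SAT$_k$ is a 3-CNF formula with at most $k$ variables and $k$ clauses, in which each variable occurs in at most $\kappa$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

We use the following known result. For suitable rational constants $\kappa,\gamma>0$, 3SAT with $m$ clauses reduces in polynomial time to Gap-3SAT$_k$ with $k=m\,\mathrm{polylog}\,m$. This combines the quasi-linear PCP of Dinur (2007) with the occurrence reduction of Papadimitriou & Yannakakis (1991).

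The randomized Exponential Time Hypothesis (rETH) states that bounded-error algorithms for 3SAT on $n$ variables need time $2^{\Omega(n)}$. By the sparsification lemma (Impagliazzo et al., 2001), it excludes time $2^{k^{1-\lambda}}$ for Gap-3SAT$_k$, for every $\lambda>0$.

**Theorem 5.1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $k\ge2$, $S$, $H$, $1/\epsilon$ and $1/\rho$ be positive integers with*
$$S\ge C_0k\ln k,\qquad H\ge C_0k,\qquad\epsilon\le\frac{c_0}{kSH},\qquad\rho\le\frac1{8S}.$$
*There is a family $\mathcal F$ of instances with $S$ states, three actions, horizon $H$, $\rho_\star=\rho_b=\rho$ and $\rho_E\ge\rho/(2kH)$ for which the following holds. Suppose that an algorithm with running time $t$ is an $(\epsilon,1/4)$-refuter on $\mathcal F$ when each dataset has*
$$\tau=\left\lfloor\frac{c_0H^4S}{k^3\rho\,\epsilon^2}\right\rfloor$$
*trajectories. Then Gap-3SAT$_k$ can be decided with error at most $1/3$ in time $t+\mathrm{poly}(S,H,1/\rho,1/\epsilon)$.*

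The instances share $\pi^E$ and $\pi^b$, so the theorem also applies to learners that know both policies.

**Idea of the Construction.** Each literal is a state whose value is slightly uncertain, because one later transition is rarely observed. The formula is written in the *reward*, one clause per stage. Through the minimum in (2), an uncovered action forces some literal of that clause to have a low value.

The reduction must also produce the data without knowing a satisfying assignment. It does so by placing reward only on transitions whose small bias the data leave completely undetermined. Every assignment then corresponds to an equally likely environment.

## 6 The Price of Polynomial Time

Together, the two theorems determine the time needed at a given sample size.

**Corollary 6.1 (Trade-off).** *Let $S,H,1/\epsilon,1/\rho$ be integer polynomials in $k$ that, for large $k$, satisfy the conditions of Theorem 5.1 and $\rho\le1/(k^4S)$. With $\tau$ trajectories per dataset, $(\epsilon,1/4)$-refutation on $\mathcal F$ is possible in time $2^{O(k\ln^2k)}$. Under rETH, it is impossible in time $2^{k^{1-\lambda}}$ for any $\lambda>0$.*

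Let $\Xi=\epsilon^{-2}+\rho_b^{-1}+\rho_E^{-1}$. By (1), estimation needs at most $\mathrm{poly}(S,A,H)\cdot\widetilde O(\Xi)$ trajectories.

**Corollary 6.2 (Equivalence).** *For $\delta=1/4$, the following are equivalent:*

1. *NP ⊆ BPP.*
2. *Some polynomial-time refuter has sample complexity $\mathrm{poly}(S,A,H)\cdot\widetilde O(\Xi)$.*
3. *For some $\lambda>0$, some polynomial-time refuter has sample complexity $\mathrm{poly}(S,A,H)\cdot\Xi^{2-\lambda}$.*
4. *For some $\lambda>0$ and some $x\in\{H,S,1/\rho_\star,1/\epsilon\}$, some polynomial-time refuter has sample complexity*
$$\mathrm{poly}(S,A,H)\cdot\widetilde O(\Xi)+\widetilde O\Big(x^{-\lambda}\frac{H^4S}{\rho_\star\epsilon^2}\Big).$$

Suppose that NP ⊄ BPP. Then no exponent in the additional term of WIRLO$_1$ can be lowered. Since $1/(\rho_\star\epsilon^2)\le\Xi^2$, the best exponent of $\Xi$ is two in polynomial time, while exponent one is attainable without a time limit. Also, given the sample bound that Lazzati et al. (2024) prove for their unrelaxed union, that set has no polynomial-time membership test.

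**The Role of Partial Coverage.** Suppose that $\pi^b$ plays every action wherever it goes. The last line of (2) then concerns only unreachable pairs, and can always be met by giving those pairs large values. After deleting them, WIRLO$_\infty$ is a single linear program with the same guarantee. The gap therefore requires actions that are missing from the data at states that are present in it.

## 7 Conclusion

We have shown that, for the super-feasible set, the sample cost of inclusion monotonicity is a cost of computation. Reducing it by a factor $k^3$ takes time $2^{k^{1\pm o(1)}}$ under rETH, even in tabular MDPs with three actions.

**Limitations and Future Works.** The lower bound is conditional, which Corollary 6.2 shows to be unavoidable. It also requires small $\epsilon$. Some such restriction is needed: in $\mathcal F$, a huge negative reward on one non-expert triple of mass $1/(8S)$ is feasible, so every reward is within $1/(8S)$ of $\mathcal R^\cup$. We do not determine the exact threshold. We also do not address the optimality of (1), or the sub-feasible set.

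## A Related Works

**Feasible Sets.** The closest work is Lazzati et al. (2024), from which we take the setting, the target, the semimetric and inclusion monotonicity. They observe that their unrelaxed sets lead to bilinear programs, but prove no hardness result. Metelli et al. (2023) and Zhao et al. (2023) prove information-theoretic lower bounds for other targets. Lazzati et al. (2025) classify rewards by the expert's suboptimality, which is a different requirement from $\mathcal H_d$-accuracy. Kim et al. (2024; 2026) describe feasible rewards by linear programs over value functions. Lemma 3.2 is a variant of this classical duality that accounts for uncovered actions.

**Hardness under Model Uncertainty.** Song & Marrero (2026) show that it is coNP-hard to verify near-optimality of a policy throughout a given rectangular uncertainty set. Engelen et al. (2026) prove related results for robust regret. In those problems the uncertainty set is part of the input. A refuter is free to choose its own estimate, so those results do not bound its sample complexity.

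**Computational-Statistical Gaps.** Such gaps are often based on average-case assumptions (Berthet & Rigollet, 2013), or proved in restricted models, as for the confidence sets of Diakonikolas et al. (2026). Worst-case assumptions have been used for PAC learning (Blanc et al., 2025) and for RL with linear function approximation (Kane et al., 2022). Bezáková et al. (2020) place a hard instance in the hypothesis being tested and simulate the samples, and our reduction follows that pattern. We know of no earlier time-sample trade-off for IRL.

**Techniques.** Solving blocks of $k$ layers exactly is in the spirit of Baker (1994). Lemma C.2 combines the martingale decomposition for policy evaluation (Yin et al., 2021) with a greedy sparse-approximation argument of the kind used for covering numbers (Zhang, 2002). The hard rewards use potential shaping (Ng et al., 1999), and the erasures in Appendix D.3 come from the standard maximal coupling.

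## B Proof of Lemma 3.2

Let $p'$ agree with $p$ on $\mathcal Z^b$. Since $\mathcal Z^E\subseteq\mathcal Z^b$, the expert has the same trajectory law under both models. For any $V$, call $V_h(s)-r(z)-p'V(z)$ the *slack* of $z$. By telescoping, the return of a policy under $p'$ equals $\langle\mu_0,V_1\rangle$ minus its expected total slack.

Suppose $r\in\mathcal R_{p'}$, and let $V$ be the optimal value function, so that $\|V\|_\infty\le H\|r\|_\infty$. All slacks are nonnegative, and they vanish on $\mathcal Z^E$ because the expert is optimal. As $p'V(z)\ge\min V_{h+1}$, the function $V$ satisfies (2).

Conversely, let $V$ satisfy (2), and let $p'$ send each uncovered triple to a minimizer of $V_{h+1}$. The slacks are nonnegative and vanish on $\mathcal Z^E$. Hence $r\in\mathcal R_{p'}$. ∎

## C Proof of Theorem 4.1

### C.1 Concentration

We generate the behavioral dataset from independent i.i.d. sequences of next states, one for each covered triple. The $j$-th visit to a triple uses the $j$-th element of its sequence.

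Let $P$ be the expert's true transition matrix on $\mathcal S^E$, and let $G=(I-P)^{-1}$. The entries of $G$ and $\widetilde G$ are visit probabilities, so they lie in $[0,1]$ and each row sums to at most $H$. Let $\Sigma_f(y)$ be the variance of $Gf$ under $P(y,\cdot)$, and let $u_w=\widetilde G^\top w$. Call $f$ *admissible* if it is supported on one stage and its entries are multiples of $1/N$ in $[-1,1]$.

**Lemma C.1 (Good Event).** *Under the conditions of Theorem 4.1, the following hold together with probability at least $1-\delta$.*

*(a) The expert's dataset contains all of $\mathcal Z^E$, and $N(z)\ge\tau^b\rho^b(z)/2$ on $\mathcal Z^b$.*

*(b) For every covered $z$ and every $n\le\tau^b$, the empirical law of the first $n$ next states has KL divergence at most $L/n$ from $p(\cdot|z)$.*

*(c) If $k<\infty$, then $N\ge16kH^2L$. Moreover, for every admissible $f$ and every integer vector $w$ with $\|w\|_1\le k$,*
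$$\langle w,(G-\widetilde G)f\rangle\le\alpha\sum_yu_w(y)^2\Sigma_f(y)+k\alpha.$$

*Proof.* By the Chernoff bound, (a) fails with probability at most $SHe^{-\tau^E\rho_E}+Ze^{-\tau^b\rho_b/8}\le\delta/3$. Under (a), the estimated supports are exact. For finite $k$, (a) also gives $N\ge\tau^b\rho_\star/2\ge16kH^2L$ if $C\ge32$.

By the method of types, (b) fails for a given $(z,n)$ with probability at most $(n+1)^{\bar S}e^{-L}$. The total is at most $\delta/3$.

For (c), fix a deterministic value $N\in[16kH^2L,\tau^b]$, together with $f$ and $w$. Put $v=Gf$. Since $G-\widetilde G=\widetilde G(P-\widetilde P)G$,
$$\langle w,(G-\widetilde G)f\rangle=\sum_y\sum_{j=1}^N\xi_{y,j},\qquad\xi_{y,j}=\frac{u_w(y)}N\big(Pv(y)-v(Y_{y,j})\big).$$
Here $y$ ranges over the pairs before stage $H$, and $Y_{y,j}$ is the $j$-th sampled successor of $y$.

Order the terms by stage. The coefficient $u_w(y)$ depends only on samples from earlier stages, and $|u_w(y)|\le k$. So the $\xi_{y,j}$ are martingale differences with conditional variances $u_w(y)^2\Sigma_f(y)/N^2$. They satisfy $N\alpha|\xi_{y,j}|\le2k\alpha\le4\sqrt{kL/N}\le1$.

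As in Freedman (1975), the inequality $e^x\le1+x+x^2$ for $x\le1$ shows that
$$\mathbb E\exp\Big(N\alpha\sum_{y,j}\xi_{y,j}-N\alpha^2\sum_yu_w(y)^2\Sigma_f(y)\Big)\le1 .$$
By Markov's inequality and $L/(N\alpha)\le k\alpha$, the inequality in (c) fails with probability at most $e^{-L}$. The number of choices of $(N,f,w)$ is at most
$$\tau^bH(2\tau^b+1)^{\bar S}(2SH+1)^k\le(2SAH\tau^b)^{5\bar S}.$$
A union bound contributes the last $\delta/3$. ∎

We work on this event for the rest of the appendix. By (b) and Pinsker's inequality,
$$|\widehat pV(z)-pV(z)|\le\beta(z)\quad\text{for all }z\in\mathcal Z^b\text{ and }\|V\|_\infty\le H.\tag{4}$$

### C.2 The List

**Lemma C.2.** *Let $k<\infty$. For every $r$ with $\|r\|_\infty\le1$, some $U\in\mathcal L(r)$ satisfies $\|U-V^E\|_\infty\le\Gamma$.*

*Proof.* We first replace the true variances in (c) by empirical ones. Let $f$ be admissible, $v=Gf$, and $\widetilde v=\widetilde Gf$. Both vectors take values in $[-1,1]$.

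By (b) and the chain rule, the path law of $\widetilde P$ from any starting pair has KL divergence at most $HL/N$ from that of $P$. Pinsker's inequality gives $\|v-\widetilde v\|_\infty^2\le2HL/N$.

For distributions $\mu,\widetilde\mu$, we have $\mu\le2\widetilde\mu+2(\sqrt\mu-\sqrt{\widetilde\mu})^2$ pointwise and $\sum(\sqrt\mu-\sqrt{\widetilde\mu})^2\le\mathrm{KL}(\widetilde\mu\|\mu)$. Apply this to the rows of $P$ and $\widetilde P$ at $y$, and integrate the function $(\widetilde v-\widetilde P\widetilde v(y))^2\le4$. This gives $\mathrm{Var}_{P(y,\cdot)}(\widetilde v)\le2\widetilde\Sigma_f(y)+8L/N$. Therefore
$$\Sigma_f(y)\le2\,\mathrm{Var}_{P(y,\cdot)}(\widetilde v)+2\|v-\widetilde v\|_\infty^2\le4\widetilde\Sigma_f(y)+20HL/N.$$

Also $\sum_yu_w(y)^2\le\|u_w\|_\infty\|u_w\|_1\le k^2H$. Since $N\ge16kH^2L$, part (c) yields
$$\langle w,(G-\widetilde G)f\rangle\le4\alpha\sum_yu_w(y)^2\widetilde\Sigma_f(y)+3k\alpha.$$
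Sum this over $f=r^1,\dots,r^H$, and put $\mathbf e=(G-\widetilde G)\sum_tr^t$. For all integer $w$ with $\|w\|_1\le k$, we obtain
$$F(w):=\langle w,\mathbf e\rangle-4\alpha\,w^\top Kw\le3k\alpha H.\tag{5}$$

By the law of total variance, $\sum_y\widetilde G(x,y)\widetilde\Sigma_{r^t}(y)$ is the variance of the stage-$t$ reward collected by the chain $\widetilde P$ started at $x$. It is at most one. Since $\widetilde G(x,y)\le1$, it follows that $K_{xx}\le H$.

Suppose that $\|\mathbf e-8\alpha Kw\|_\infty>7\alpha H$ for every integer $w$ with $\|w\|_1<k$. For the unit vector $\mathbf 1_x$,
$$F(w\pm\mathbf 1_x)-F(w)=\pm(\mathbf e-8\alpha Kw)_x-4\alpha K_{xx}.$$
So from each such $w$, some unit step increases $F$ by more than $3\alpha H$. Taking $k$ steps from $F(0)=0$ contradicts (5).

Hence some $U\in\mathcal L(r)$ is within $7\alpha H$ of $G\sum_tr^t$. The rounding of $r$ moves this vector by at most $H/N\le\alpha H$ from $V^E$. ∎

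### C.3 Inclusion and Accuracy

**Lemma C.3 (Inclusion).** *Every $r\in\mathcal R^\cup$ is accepted.*

*Proof.* Since $\mathcal R^\cup$ is a cone, let $\|r\|_\infty=1$. Take a witness $V$ with $\|V\|_\infty\le H$. By (4), it satisfies (3), which settles the case $k=\infty$.

For finite $k$, let $W=\mathrm{Ext}(V^E)$. The map $V\mapsto q_V(z)$ is monotone, so backward induction gives $-H\le W\le V$. We check that $W$ satisfies (3):

- Outside $\mathcal S^E$, the constraints hold by the definition of $\mathrm{Ext}$.
- On $\mathcal S^E$, we have $W_h(s)=V_h(s)\ge q_V(z)\ge q_W(z)$.
- For $z\in\mathcal Z^E$, all successors lie in $\mathcal S^E$. Thus $q_W(z)=q_V(z)$, and the upper constraint holds.

The map $V\mapsto q_V(z)$ is 1-Lipschitz in the sup norm. By backward induction, so is $\mathrm{Ext}$. For the $U$ of Lemma C.2, we get $\|W-\mathrm{Ext}(U)\|_\infty\le\Gamma$. So $W$ solves every window. ∎

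**Lemma C.4 (Accuracy).** *Let $n_c$ be the number of cuts. For every accepted $r$, some $r'\in\mathcal R^\cup$ satisfies*
$$d(r,r')\le2\sum_{z\in\mathcal Z^b}\rho^b(z)\beta(z)+4\Gamma n_c .$$

*Proof.* By scale invariance, let $\|r\|_\infty=1$. Define $V_h$ from the solution of the window that contains $h$. At a cut, the two adjacent solutions differ by at most $2\Gamma$. By (3) and (4), $V$ violates the constraint of (2) at $z=(s,a,h)$ by at most
$$2\beta(z)\,\mathbb 1\{z\in\mathcal Z^b\}+2\Gamma\,\mathbb 1\{h+1\text{ is a cut}\}.$$
Each reward entry occurs in only its own constraint, so we can remove each violation by changing $r(z)$ by at most this amount. The resulting $r'$ has witness $V$. Each stage has total weight at most two in $\|\cdot\|_b$, and the denominator of $d(r,r')$ is at least one. ∎

*Proof of Theorem 4.1.* By (a), $\beta(z)\le4H\sqrt{L/(\tau^b\rho^b(z))}$ and $\alpha\le2\sqrt{2L/(k\tau^b\rho_\star)}$. By Cauchy–Schwarz, $\sum_z\sqrt{\rho^b(z)}\le\sqrt{ZH}$. Since $n_c\le H/k$, Lemmas C.3 and C.4 give $\mathcal R^\cup\subseteq\widehat{\mathcal R}$ and
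$$\mathcal H_d(\widehat{\mathcal R},\mathcal R^\cup)\le8\sqrt{\frac{H^3ZL}{\tau^b}}+91\sqrt{\frac{H^4L}{k^3\rho_\star\tau^b}} .$$
The second term is absent for $k=\infty$. For $C$ large enough, the bound is at most $\epsilon$. The running time was established in Section 4. ∎

## D Proof of Theorem 5.1

We take $C_0$ sufficiently large and $c_0$ a sufficiently small rational. Set
$$C_1=\frac{600\kappa}\gamma,\qquad T=\lfloor H/2\rfloor,\qquad\Delta=\frac{C_1k\epsilon}H,\qquad\eta=\frac{2\Delta}{H-T}.$$
Then $\Delta,\eta\le1/2$. Let $J$ be the largest even integer with $1+3k+4kJ\le S$. It satisfies $J\ge S/(8k)\ge8\ln(200k)$.

### D.1 The Instances

**States.** The states are:

- the initial state $o$;
- the *literals* $x_i,\bar x_i$ and the *check states* $y_i$, for $i\le k$;
- two *leaves* $(\ell,j,+)$ and $(\ell,j,-)$ for each literal $\ell$ and each $j\le J$;
- *idle* states that bring the total to $S$.

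Let $\nu$ be the equal mixture of the uniform law on all states and the uniform law on the $3k$ literals and check states.

**Transitions.** An instance $p^{\sigma,\chi}$ is indexed by signs $\sigma_{\ell j}\in\{\pm1\}$ and a map $\chi$ from stages to literals. The actions are $a^E$, $a^R$ and $a^U$. At stages $h>T$, every action keeps the state fixed. At the other stages:

- For $h<T$, action $a^E$ moves $o$ to each $y_i$ with probability $\rho/(kH)$, and otherwise stays at $o$. It moves $y_i$ to $x_i$ or $\bar x_i$ with equal probability. It keeps every other state fixed.
- For $h=T$, action $a^E$ moves a literal $\ell$ to $(\ell,j,\pm)$ with probability $(1\pm\eta\sigma_{\ell j})/(2J)$. From every other state, it draws the next state from $\nu$.
- Action $a^R$ draws the next state from $\nu$.
- For $h<T$, action $a^U$ moves each check state to $\chi(h+1)$. In all other cases, it acts as $a^R$.

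We call the triples $(\ell,a^E,T)$ *rare*.

**Policies.** The expert always plays $a^E$. The behavioral policy plays $a^E$ and $a^R$ with probability $1/2$ each, except at literals at stage $T$. There it plays $a^E$ with the probability that makes $\rho^b(\ell,a^E,T)=\rho$, and plays $a^R$ otherwise. This probability is at most $1/2$, since $(\ell,T)$ has mass at least $\nu(\ell)/2\ge1/(4S)$.

**Coverage.** Action $a^U$ is uncovered, so the data, $d$ and $\mathcal R^\cup$ do not depend on $\chi$. At each stage $h\ge2$, every state $s$ has behavioral mass at least $\nu(s)/2$. Thus every covered triple that is not rare has mass at least $1/(8S)$. If its state is a literal or a check state, it has mass at least $1/(24k)$.

The set $\mathcal S^E$ consists of $o$ from stage 1, the check states from stage 2, the literals from stage 3, and all states after stage $T$. The expert reaches each of these pairs with probability at least $\rho/(2kH)$. It plays a rare triple with probability at most $\rho$. This proves the coverage claims of the theorem, and shows that $\bar S=S$.

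### D.2 The Rewards

Let $\varphi$ be a formula with $m\le k$ clauses. Assign its clauses to the stages cyclically, and write $\varphi_h$ for the clause at stage $h$. Let $\psi_{\ell j}\in\{-1,0,1\}$ have exactly $J/2$ nonzero entries for each $\ell$. Define a potential $\Phi$ as follows:

- For $h\le T$, $\Phi_h$ is $0$ on the literals of $\varphi_h$ and $1$ on all other states.
- For $h>T$, $\Phi_h(\ell,j,\pm)=\pm\psi_{\ell j}(H-h+1)$, and $\Phi_h$ is $0$ on all other states.

Let $p^0$ be the transition model with $\eta$ replaced by $0$. The reward $r=r^{\varphi,\psi}$ is
$$r(z)=\Phi_h(s)-p^0\Phi(z)-\Delta\,\mathbb 1\{a=a^R\}\qquad\text{for }a\in\{a^E,a^R\}.$$
We set $r(y_i,a^U,h)=1+\Delta$ for $h<T$. In all other cases, $a^U$ has the reward of $a^R$. At stage $T$ we have $p^0\Phi=0$, because paired leaves cancel. Hence $\|r\|_\infty\le2$.

For $a\in\{a^E,a^R\}$, the quantity $\Lambda(z)=(p^{\sigma,\chi}-p^0)\Phi(z)$ vanishes except on rare triples, where
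$$\Lambda(\ell,a^E,T)=\frac{2\Delta}J\sum_j\sigma_{\ell j}\psi_{\ell j}\in[-\Delta,\Delta].$$
For a reward $r+f$ and a function $V=\Phi+W$, the Bellman inequality for these two actions reads
$$W_h(s)\ge f(z)+p^{\sigma,\chi}W(z)+\Lambda(z)-\Delta\,\mathbb 1\{a=a^R\}.\tag{6}$$

**Lemma D.1 (Satisfiable Formulas).** *Fix an assignment that satisfies $\varphi$, and let $\chi(h)$ be a true literal of $\varphi_h$. Suppose that, wherever $\psi_{\ell j}\ne0$, the product $\sigma_{\ell j}\psi_{\ell j}$ is $-1$ for true $\ell$ and $+1$ for false $\ell$. Then $r^{\varphi,\psi}\in\mathcal R_{p^{\sigma,\chi}}$.*

*Proof.* For $h\le T$, let $W_h$ be $-\Delta$ on true literals and $\Delta$ on false literals. Let $W$ be zero everywhere else. With $f=0$, (6) holds with equality for $a^E$. It holds for $a^R$ because $W\ge-\Delta$ and the expected next value of $W$ is zero.

At $(y_i,a^U,h)$ with $h<T$, we have $r+V_{h+1}(\chi(h+1))=1+\Delta-\Delta=V_h(y_i)$. Elsewhere $a^U$ copies $a^R$. So $V$ is the optimal value function, and $a^E$ is optimal everywhere. ∎

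**Lemma D.2 (Far-from-Satisfiable Formulas).** *Suppose that every assignment violates at least $\gamma m$ clauses. Then $d(r^{\varphi,\psi},r')>2\epsilon$ for all $\sigma$, all $\psi$, and all $r'\in\mathcal R^\cup$.*

*Proof.* Suppose that $r'=r+f$ has a witness $V=\Phi+W$ and that $d(r,r')\le2\epsilon$. Put
$$D=\|f\|_b,\qquad M=\max\{\|r\|_\infty,\|r'\|_\infty\},\qquad\theta=8SD,\qquad\zeta=\Delta+H\theta .$$
Then $D\le2\epsilon M$, and $|f|\le\theta$ outside the rare triples. Inequality (6) holds on $\mathcal Z^b$, with equality on $\mathcal Z^E$.

*Step 1: the witness is close to $\Phi$.* Started after stage $T$, or from $(o,T-1)$, the expert meets no rare triple. The equalities in (6) therefore give
$$\|W_{T+1}\|_\infty\le(H-T)\theta,\qquad|W_{T-1}(o)|\le(H-T+2)\theta .$$
Apply (6) to $a^R$ at stage $T$, and then to $a^E$ at the earlier stages. This gives $W_h\ge-\zeta$ for $2\le h\le T$.

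Applying (6) to $(o,a^R,T-1)$ gives $\langle\nu,W_T\rangle\le\zeta$. Together with $W_T\ge-\zeta$ and $\nu(\ell)\ge1/(6k)$, this yields $W_T(\ell)\le12k\zeta$ for each literal. The equalities at the literals then give
$$W_h(\ell)\le13k\zeta\quad(3\le h\le T),\qquad|f(\ell,a^E,T)|\le13k\zeta .$$

In particular, $M\le2+13k\zeta$. From $\zeta\le\Delta+16SH\epsilon M$ and $\epsilon\le c_0/(kSH)$, we obtain
$$k\zeta\le C_1c_0+16c_0(2+13k\zeta).$$
For $c_0$ small, this forces $k\zeta\le1/100$. Hence $M\le3$ and
$$D\le6\epsilon.\tag{7}$$
For $3\le h\le T$, we now have $V_h\le0.13$ on the literals of $\varphi_h$ and $V_h\ge0.99$ on all other states. So every minimizer of $V_h$ is a literal of $\varphi_h$.

*Step 2: every pass through the formula is costly.* Let $B=\{t-m,\dots,t-1\}\subseteq\{3,\dots,T-1\}$, and let $D_B$ be the contribution of these stages to $D$. Define an assignment by declaring true, for each variable, a literal with the smaller value of $W_t$.

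Take $h\in B$ such that this assignment violates $\varphi_{h+1}$. Let $\ell$ minimize $V_{h+1}$, and let $i$ be its variable. By Step 1, $\ell$ belongs to $\varphi_{h+1}$. It is therefore false, so $W_t(\bar\ell)\le W_t(\ell)$.

The constraints for $a^E$ and $a^U$ at $(y_i,h)$ give
$$f(y_i,a^E,h)+\tfrac12\big(W_{h+1}(\ell)+W_{h+1}(\bar\ell)\big)=W_h(y_i)\ge\Delta+f(y_i,a^U,h)+W_{h+1}(\ell).$$
Every literal $\ell'$ satisfies $W_{h+1}(\ell')=W_t(\ell')+\sum_{h'=h+1}^{t-1}f(\ell',a^E,h')$. Combining these facts,
$$\Delta\le|f(y_i,a^U,h)|+|f(y_i,a^E,h)|+\frac12\sum_{h'\in B}\big(|f(x_i,a^E,h')|+|f(\bar x_i,a^E,h')|\big).$$

Each clause occurs exactly once as $\varphi_{h+1}$ with $h\in B$, so there are at least $\gamma m$ such stages. Sum the inequality over them. At most one uncovered triple occurs per stage, and each variable occurs at most $\kappa$ times. All covered triples involved have mass at least $1/(24k)$. Thus $\gamma m\Delta\le24\kappa kD_B$.

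There are at least $H/(4m)$ disjoint blocks $B$. Therefore
$$D\ge\frac{\gamma H\Delta}{96\kappa k}=6.25\,\epsilon,$$
which contradicts (7). ∎

### D.3 The Reduction

Let $N_0=\lfloor1/(24\eta^2)\rfloor$, and let $Q_\pm$ be the law of $N_0$ independent signs with mean $\pm\eta$. Then
$$\mathrm{KL}(Q_+\|Q_-)=N_0\,\eta\ln\frac{1+\eta}{1-\eta}\le3N_0\eta^2\le\frac18 .$$
By Pinsker's inequality, the total variation distance between $Q_+$ and $Q_-$ is at most $1/4$. On input $\varphi$, the reduction proceeds as follows.

1. Independently for each pair $(\ell,j)$, draw a uniform sign $\sigma_{\ell j}$ and a string $Y_{\ell j}\sim Q_{\sigma_{\ell j}}$. Mark the pair as *erased* with probability $\min\{1,Q_{-\sigma_{\ell j}}(Y_{\ell j})/Q_{\sigma_{\ell j}}(Y_{\ell j})\}$.
2. Simulate $\tau$ trajectories of each policy. Whenever the rare triple at $\ell$ is played, draw $j$ uniformly and read the sign of the leaf from the next unused entry of $Y_{\ell j}$. Abort if a string runs out. Otherwise, run the refuter to obtain $\widehat{\mathcal R}$.
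3. Abort if some literal has fewer than $J/2$ erased pairs. Otherwise, set $\psi_{\ell j}=\sigma_{\ell j}$ on the first $J/2$ erased pairs of each literal, and $\psi_{\ell j}=0$ elsewhere.
4. Answer "satisfiable" if and only if the membership test accepts $r^{\varphi,\psi}$.

All probabilities are rationals of polynomial bit length. They can be sampled in time $\mathrm{poly}(S,H,1/\rho,1/\epsilon)$ with total error at most $1/100$.

**Aborts Are Unlikely.** The number of entries requested from one string is a sum of independent indicators, with mean at most
$$\frac{2\tau\rho}J\le\frac{16c_0H^4}{k^2\epsilon^2}.$$
Since $\eta\le4C_1k\epsilon/H^2$, we have $N_0\ge H^4/(768C_1^2k^2\epsilon^2)$. For $c_0$ small, the mean is at most $N_0/6$ and $N_0\ge100S$. By the Chernoff bound, Step 2 aborts with probability at most $S2^{-N_0}\le1/100$.

For each pair, each sign $b$, and each string $y$,
$$\Pr(\sigma_{\ell j}=b,\ Y_{\ell j}=y,\ \text{erased})=\tfrac12\min\{Q_+(y),Q_-(y)\}.\tag{8}$$
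So the pairs are erased independently, each with probability at least $3/4$. By Hoeffding's inequality, Step 3 aborts with probability at most $2ke^{-J/8}\le1/100$.

**Correctness.** Given $\sigma$, the simulated data can be coupled with true data from $p^{\sigma,\chi}$ so that they agree unless Step 2 aborts. Hence, for each fixed $\chi$, the following event has probability at least $0.74$:
$$\text{Step 2 does not abort, and }\widehat{\mathcal R}\text{ meets both conditions of Definition 3.1 for }p^{\sigma,\chi}.\tag{9}$$

Suppose that every assignment violates at least $\gamma m$ clauses. On (9), Lemma D.2 gives $r^{\varphi,\psi}\notin\widehat{\mathcal R}$.

Suppose instead that $\varphi$ is satisfiable. Fix a satisfying assignment and the map $\chi$ of Lemma D.1. Obtain $\sigma'$ from $\sigma$ by flipping the sign of every erased pair whose literal is true. The right side of (8) does not depend on $b$, so $(\sigma',Y)$ has the same law as $(\sigma,Y)$.

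Step 2 uses only $Y$ and fresh randomness. Therefore (9) also has probability at least $0.74$ with $\sigma'$ in place of $\sigma$. The pair $(\sigma',\psi)$ satisfies the hypothesis of Lemma D.1. On that event,
$$r^{\varphi,\psi}\in\mathcal R_{p^{\sigma',\chi}}\subseteq\widehat{\mathcal R}.$$

In both cases, we subtract $1/100$ for each of Step 3, the membership test, and the sampling error. The answer is correct with probability at least $0.71$. ∎

## E Proofs of Section 6

*Proof of Corollary 6.1.* The lower bound follows from Theorem 5.1 and the hardness of Gap-3SAT$_k$, since the reduction takes time $\mathrm{poly}(k)$.

For the upper bound, run WIRLO$_{k'}$ with $k'=\lceil k\ln k\rceil\le S$. This takes time $2^{O(k\ln^2k)}$. Here $L=O(S\ln k)$ and $Z\le3SH$, so
$$\frac{LH^3Z}{\epsilon^2}=O\Big(\frac{\tau\ln k}k\Big),\qquad\frac{LH^4}{k'^3\rho\epsilon^2}=O\Big(\frac\tau{\ln^2k}\Big).$$
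All other requirements of Theorem 4.1 are $\widetilde O(kH^2S/\rho)=o(\tau)$. So $\tau$ trajectories suffice for large $k$. ∎

*Proof of Corollary 6.2.* Membership for WIRLO$_\infty$ is in NP. By Theorem 4.1, statement 1 therefore implies statement 2. Statement 2 implies statements 3 and 4.

Assume statement 3 or statement 4. Choose an integer $i\ge\max\{2,4/\lambda\}$, and then a sufficiently large integer $j$. Set
$$S=H=k^i,\qquad\epsilon=k^{-j},\qquad\rho=k^{-2j}.$$
For large $k$, Theorem 5.1 applies, with $\tau\ge k^{4j}$ and $\Xi\le4k^{2j+i+1}$ on $\mathcal F$.

For $j$ large, both $\mathrm{poly}(S,A,H)\cdot\Xi^{2-\lambda}$ and $\mathrm{poly}(S,A,H)\cdot\widetilde O(\Xi)$ are $o(\tau)$. Since $x^\lambda\ge k^4$, the last term of statement 4 is $\widetilde O(\tau/k)$. So the assumed refuter succeeds on $\mathcal F$ with $\tau$ trajectories per dataset. Theorem 5.1 then decides Gap-3SAT$_k$ in randomized polynomial time, and NP ⊆ BPP. ∎
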